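# Error Bounds and Nearly Optimal Rates for Uniform Sampling from the Reachable Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elamvazhuthi and Shivakumar sample a reachable set of positive volume in $\mathbb R^d$ by minimizing, over $N$ trajectories, the control energy plus a repulsive terminal cost of width $\delta$ and weight $1/\varepsilon$. They prove convergence along subsequences when the three limits are taken one after another. We give error bounds at finite $\varepsilon,\delta,N$. Suppose that $d\ge2$ and that the mollifier has a positive Fourier transform with a prescribed slow decay; we construct such a mollifier. Then the terminal distribution of every global minimizer is within Wasserstein-1 distance $C_p\big(\delta+\beta(\delta)+\varepsilon^{1/3}+(N\delta^d)^{-p}\big)$ of the uniform distribution, for every $p\ge1$. Here $\beta(\delta)$ is the volume of the $\delta$-neighborhood of the boundary. If also $\beta(\delta)=O(\delta)$, $\delta=N^{-a}$ with $0<a<1/d$, and $\varepsilon=o(\delta^3)$, the distance is of exact order $N^{-a}$. No $N$ points can do better than order $N^{-1/d}$. For all mollifiers and dimensions we prove a first-order bound and a deterministic covering guarantee. For smooth systems satisfying the strong accessibility rank condition, with a full-dimensional control set, all cluster points of minimizers solve the limiting transport problem whenever $\varepsilon,\delta\to0$ and $N\delta^d\to\infty$.

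## I. Introduction

Safety verification and motion planning often require a finite set of states that represents everything a control system can reach by a given time. Such a set should leave no large gaps, and it should give each region a weight proportional to its volume. Both requirements are hard to meet, because the reachable set is known only through the dynamics and may have cusps, thin parts or several components.

Many sampling methods simulate randomly chosen inputs or initial states [5], [6]. Their accuracy depends on how much probability the endpoint map assigns to the least likely regions. For independent endpoints of an autonomous system, Liu, Tabbara, Sibai and Mallada [6] show that a dependence on the sampling density and on the local thickness of the initial set cannot be avoided.

Elamvazhuthi and Shivakumar [1] choose the trajectories by optimization instead; see also [4, Sec. 4.3]. They pose a transport problem whose target is the uniform measure on the reachable set, and discretize it with the blob method [2], [3]. The scheme has a penalty parameter $\varepsilon$, a kernel width $\delta$ and $N$ particles. Their main result [1, Prop. III.4] gives subsequential convergence of minimizers in the separate limits $N\to\infty$, $\delta\to0$ and $\varepsilon\to0$. It gives no rate and no rule for choosing the parameters together. For prescribed targets, the question of such a rule is raised after Theorem 1.11 of [2].

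Related energies have been studied without dynamics. Qualitative limits are known for diversity-maximizing measures [7], mollified interaction energies [8] and short-range point energies [9]. Energy minimization is related to covering in [10], and in [11] for Ahlfors regular sets. Sharp rates are known for power-kernel discrepancies to a given target [12], and fine equidistribution results are known for Coulomb systems [13], [14]. Those quantitative results concern long-range interactions. Here the interaction has range of order $\delta$, and the target does not appear in the objective.

This paper determines how accurate the scheme of [1] is. To our knowledge, no rate for it has been published.

Our main argument moves one particle to an arbitrary reachable point. It then shifts nearby particles slightly, so that the kernel barely detects either the vacancy or the new arrival. The exchange of a single point is classical in the study of Fekete points. The correction is inspired by screening in Coulomb systems [13], [14], by the construction of spherical designs through small displacements [15], and by sampling inequalities for functions with scattered zeros [16].

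### Contribution

All results assume the hypotheses of [1], recalled below as Assumptions 1 and 2.

1. **First-order bound and coverage:** For every mollifier and dimension, we bound the error of any configuration that cannot be improved by changing one particle. For small $\varepsilon$, balls of radius $2\delta$ around its endpoints cover the reachable set once $N$ exceeds a fixed multiple of the covering number (Theorem III.2).

2. **Particle error of arbitrary order:** For $d\ge2$, mollifiers satisfying Assumption 3, and global minimizers, the particle term in the error is $O((N\delta^d)^{-p})$ for every $p$, with penalty term $O(\varepsilon^{1/3})$. No regularity of the reachable set is required (Theorem III.3, the main result).

3. **Exact rate:** If moreover the $\delta$-neighborhood of the boundary has volume $O(\delta)$, then $\delta=N^{-a}$ and $\varepsilon=o(\delta^3)$ give a Wasserstein error of exact order $N^{-a}$, for every $0<a<1/d$. No method has an exponent larger than $1/d$ (Corollary III.6).

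4. **Joint limit:** For smooth systems satisfying the strong accessibility rank condition, with a full-dimensional control set, we obtain algebraic rates for both the terminal distribution and the control cost. No relation between $\varepsilon$ and $\delta$ is needed (Theorem III.7 and Corollary III.8).

## Notation

We write $|A|$ for the Lebesgue measure of a set, $B(x,s)$ for an open Euclidean ball, and $\|\cdot\|_2$ for $L^2$ norms. For a cube $Q$, $\|\cdot\|_Q$ is the supremum norm on its closure, with the operator norm used for Hessians. The Borel probability measures on $A$ form $\mathcal P(A)$. Absolutely continuous measures are identified with their densities, and $\nu(F)=\int F\,d\nu$. The Wasserstein-1 distance is $W_1$, and $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

For a kernel $g$ we set $g_h=h^{-d}g(\cdot/h)$ and $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$. Throughout, $\varepsilon,\delta\in(0,1]$. Constants $C$ may depend on the control problem, the mollifier and the exponent $p$, but never on $\varepsilon,\delta,N$ or the configuration.

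## II. Problem Formulation

Consider the system
$$\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad x(0)=x_0\in\Omega\subset\mathbb R^d,\qquad u(t)\in U\subset\mathbb R^m .$$
Let $\mathcal U$ be the set of $U$-valued controls in $L^2(0,T;\mathbb R^m)$, with the weak topology. Let $E(x_0,u)=x(T)$ be the endpoint map and $R=E(\Omega\times\mathcal U)$ the reachable set.

**Assumption 1.** The fields $f_i$ are $C^1$ with at most linear growth, $\Omega$ is nonempty and compact, and $U$ is nonempty, compact and convex.

Then $\Omega\times\mathcal U$ is compact and metrizable, $E$ is continuous, and $R$ is compact [1].

**Assumption 2.** The volume $c=|R|$ is positive.

These two assumptions are in force everywhere. Put $m_R=c^{-1}\mathbf 1_R$.

**Problem 1** ([1]). Solve
$$\mathcal G^*=\min\Big\{\mathcal G(\mathbb P):=\int\|u\|_2^2\,d\mathbb P\ :\ \mathbb P\in\mathcal P(\Omega\times\mathcal U),\ E_\#\mathbb P=m_R\Big\}.\tag{ROT}$$

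For $y\in R$, let $V(y)=\min\{\|u\|_2^2:E(x_0,u)=y\}$. By compactness the minimum is attained and $V$ is lower semicontinuous. Also $0\le V\le M:=T\max_{v\in U}|v|^2$. A measurable selection of minimizers shows that $\mathcal G^*=\int V\,dm_R$.

The geometry enters our bounds through
$$c_\delta=|\{\operatorname{dist}(\cdot,R)\le\delta\}|,\qquad \beta(\delta)=|\{\operatorname{dist}(\cdot,\partial R)\le\delta\}|,$$
$$\tau(\delta)=\int\sup_{x\in R\cap B(y,2\delta)}|V(x)-V(y)|\,dm_R(y).$$
We always have $c_\delta-c\le\beta(\delta)$, and $c_\delta\to c$ as $\delta\to0$.

## Particle Method

A *mollifier* is a smooth, even, nonnegative, compactly supported function $k$ with integral one. We normalize its support to lie in the closed unit ball. Put $K=k*k$ and
$$I(\mu)=\|k_\delta*\mu\|_2^2=\iint K_\delta(x-y)\,d\mu(x)\,d\mu(y).$$
A configuration $(x_{i,0},u_i)_{i\le N}$ in $\Omega\times\mathcal U$ has empirical measure $\mathbb P_N$, endpoints $y_i=E(x_{i,0},u_i)$, and terminal distribution $\mu_N=\frac1N\sum_i\delta_{y_i}$. The particle problem of [1] is
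$$\min\ \frac1N\sum_{i=1}^N\|u_i\|_2^2+\frac1\varepsilon I(\mu_N).\tag{1}$$
It has a minimizer by compactness and lower semicontinuity. We write
$$n=N\delta^d/c$$
for the mean number of particles in a volume $\delta^d$.

**Definition II.1.** A configuration is *particlewise optimal* if the objective in (1) cannot be lowered by replacing a single pair $(x_{i,0},u_i)$ with another element of $\Omega\times\mathcal U$.

Every minimizer is particlewise optimal. Every particlewise optimal configuration has $\|u_i\|_2^2=V(y_i)$, and hence $\mathcal G(\mathbb P_N)=\int V\,d\mu_N$.

The next two assumptions are used only where stated.

**Assumption 3** (Slow Fourier decay). We have $\hat k>0$, and $\log\hat k(\xi)/(\log|\xi|)^2\to-1$ as $|\xi|\to\infty$.

This concerns only the design of the method. Appendix A constructs such a mollifier in every dimension.

**Assumption 4** (Strong accessibility). The set $U$ has nonempty interior, and the $f_i$ are $C^\infty$ near $R$. At each point of $R$, the fields $f_1,\dots,f_m$ together with the iterated Lie brackets of $f_0,\dots,f_m$ of length at least two span $\mathbb R^d$.

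## III. Main Results

We first reduce the error analysis to one quantity. For $\mu\in\mathcal P(R)$, let $\varphi=K_\delta*\mu$ and define the *defect*
$$D(\mu)=\iint\big(\varphi(x)-\varphi(y)\big)_+\,d\mu(x)\,dm_R(y).$$
It measures how much more crowded a typical sample is than a typical reachable point.

**Proposition III.1.** *Let $\mu\in\mathcal P(R)$ and $D=D(\mu)$.*

*(i) We have*
$$W_1(\mu,m_R)\le2\delta+C(c_\delta-c+D),\qquad \Big|\int V\,d\mu-\mathcal G^*\Big|\le\tau(\delta)+C(c_\delta-c+D).$$

*(ii) We have $\|k_\delta*(\mu-m_R)\|_2^2\le(c_\delta-c)/c^2+2D$.*

*(iii) If $R$ has nonempty interior, there is $\delta_0>0$, independent of $\mu$, such that $W_1(\mu,m_R)\ge\delta/C-CD$ for $\delta\le\delta_0$.*

*Proof.* Put $I=I(\mu)=\int\varphi\,d\mu$ and $\Lambda=\int\varphi\,dm_R$. Jensen's inequality gives
$$\int(I-\varphi)_+\,dm_R\le D,\qquad\int(\varphi-\Lambda)_+\,d\mu\le D,\qquad I-\Lambda\le D.\tag{2}$$
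The probability density $k_\delta*\mu$ is supported on a set of volume at most $c_\delta$, and $K_\delta*m_R\le1/c$. Therefore
$$I\ge1/c_\delta,\qquad\Lambda\le1/c,\qquad I(m_R)\le1/c.\tag{3}$$

**(i)** By (2) and (3),
$$d_{TV}(\varphi,m_R)=\int_R(1/c-\varphi)_+\,dx\le(c_\delta-c)/c+cD.$$
Take $Y\sim\mu$ and add independent noise with density $K_\delta$. Couple the sum maximally with $Y'\sim m_R$. Both $Y$ and $Y'$ lie in $R$, and $|Y-Y'|<2\delta$ outside an event of probability $d_{TV}(\varphi,m_R)$. Taking expectations of $|Y-Y'|$ and $|V(Y)-V(Y')|$ proves (i).

**(ii)** The left side equals $2(I-\Lambda)-I+I(m_R)$. Apply (2) and (3).

**(iii)** We may assume $D\le\delta$. For small $\delta$, (2) and (3) then give $I\le C$ and $\Lambda\ge1/(2c)$.

For $h\ne0$, let $j=\lfloor\operatorname{diam}R/|h|\rfloor+1$. The sets $R$ and $R+jh$ are disjoint, so $c\le j\,|R\setminus(R+h)|$. Hence
$$\frac1c-I(m_R)=\frac1{c^2}\int K_\delta(h)\,|R\setminus(R+h)|\,dh\ge\frac\delta C.$$
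Since $2\Lambda\le I+I(m_R)\le\Lambda+D+I(m_R)$, we get
$$\Lambda\le1/c-\delta/C+D.\tag{4}$$

Fix a nonzero $\chi\in C_c^\infty(\operatorname{int}R)$ with $0\le\chi\le1$, and put $\nu=\mu-\Lambda\mathbf 1_R$. For small $\delta$ we have $K_\delta*\nu=\varphi-\Lambda$ on the support of $\chi$. The usual localization identity reads
$$0\le\|k_\delta*(\chi\nu)\|_2^2=\int\chi^2(\varphi-\Lambda)\,d\nu-\frac12\iint K_\delta(x-y)(\chi(x)-\chi(y))^2\,d\nu\,d\nu .$$
The last term has absolute value at most $C\delta^2\|k_\delta*(\mu+\Lambda\mathbf 1_R)\|_2^2\le C\delta^2$. With (2), this gives
$$\Lambda\int\chi^2(\varphi-\Lambda)\,dx\le D+C\delta^2.$$
As $K$ is even, $\int\chi^2\varphi\,dx=\int\chi^2d\mu+O(\delta^2)$. Using (4), we conclude that
$$\int\chi^2\,d(m_R-\mu)\ge\delta/C-C(D+\delta^2).$$
Since $\chi^2$ is a fixed Lipschitz function, (iii) follows. ∎

Moving a single particle already gives a bound on the defect.

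**Theorem III.2** (First-order bound and coverage). *Let a configuration be particlewise optimal, and put $\gamma=\varepsilon M/2+K(0)/(N\delta^d)$. Then $\varphi=K_\delta*\mu_N$ satisfies*
$$\varphi(y_i)\le\varphi(y)+\gamma\qquad\text{for all }i\text{ and all }y\in R.\tag{5}$$
*In particular $D(\mu_N)\le\gamma$, and the following hold.*

*(i) $W_1(\mu_N,m_R)\le C(\delta+c_\delta-c+\varepsilon+1/n)$.*

*(ii) $\mathcal G(\mathbb P_N)\le\mathcal G^*+C(c_\delta-c+1/n)/\varepsilon$.*

*(iii) If $\varepsilon Mc_\delta\le1$ and $N>2K(0)c_\delta\delta^{-d}$, then $R\subset\bigcup_iB(y_i,2\delta)$. Any cover of $R$ by balls of radius $2\delta$ has at least $c_\delta\delta^{-d}/|B(0,3)|$ members.*

*Proof.* Steer particle $i$ to $y$ with energy $V(y)$. This changes $I$ by
$$\frac2N\big(\varphi(y)-\varphi(y_i)\big)+\frac2{N^2}\big(K_\delta(0)-K_\delta(y-y_i)\big).$$
Optimality and $K\ge0$ yield
$$\varphi(y_i)+\frac\varepsilon2V(y_i)\le\varphi(y)+\frac\varepsilon2V(y)+\frac{K(0)}{N\delta^d}.\tag{6}$$
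This proves (5), and (i) follows from Proposition III.1. Averaging (6) over $i$ and over $y\sim m_R$, and using (3), proves (ii).

Averaging (5) over $i$ gives $\varphi\ge1/c_\delta-\gamma$ on $R$. Under the hypotheses of (iii) this is positive, so every point of $R$ is within distance less than $2\delta$ of some $y_i$. Finally, enlarging the balls of any cover to radius $3\delta$ covers a set of volume $c_\delta$. ∎

When $\beta(\delta)=O(\delta)$, optimizing (i) gives the rate $N^{-1/(d+1)}$. The term $1/n$ that limits this rate is the self-interaction of the moved particle. Our main result shows that it can be cancelled to every order.

**Theorem III.3** (Particle error of arbitrary order). *Let $d\ge2$, let Assumption 3 hold, and let $p\ge1$. Every global minimizer of (1) satisfies*
$$D(\mu_N)\le C\big(\varepsilon^{1/3}+n^{-p}+n^{-1/3}\beta(\delta)\big).\tag{7}$$
*Consequently,*
$$W_1(\mu_N,m_R)\le C\big(\delta+\beta(\delta)+\varepsilon^{1/3}+(N\delta^d)^{-p}\big),$$
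$$|\mathcal G(\mathbb P_N)-\mathcal G^*|\le\tau(\delta)+C\big(\beta(\delta)+\varepsilon^{1/3}+(N\delta^d)^{-p}\big).$$

The proof uses two lemmas, proved in Appendix B. Fix the auxiliary mollifier $g$ of Appendix A. It is supported in $B(0,1/8)$ and satisfies $|\hat g(\xi)|\le Ce^{-|\xi|^{1/2}/C}$. Given $\theta\in(0,1/2)$, write
$$\ell=\log(1/h),\qquad\omega(h)=e^{-(1-\theta)\ell^2}.$$
All cubes have sides parallel to the axes.

**Lemma III.4.** *Under Assumption 3 there is a dyadic $h_0=h_0(\theta)<1$ such that the following hold for $h\le h_0$.*

*(a) $\|g_h*\nu\|_2\le e^{(1+\theta)\ell^2}\|k*\nu\|_2$ for every finite signed measure $\nu$.*

*(b) If $F=k*\zeta$ with $\zeta\in L^2$, and $Q$ is a unit cube, then*
$$3\sqrt d\,h\,\|\nabla^2F\|_Q\le\|\nabla F\|_Q+\omega(h)\|\zeta\|_2.$$

For dyadic $h$, divide a unit cube into subcubes of side $h$. The *core* of a subcube is the closed concentric cube of side $h/2$. For a compactly supported distribution $r$, we write $(k*r)(x)=r(k(x-\cdot))$.

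**Lemma III.5** (Cancelling a flux by displacements). *Let Assumption 3 hold, let $Q$ be a unit cube, and let $h\le h_0$ be dyadic. Let the family $(z_j)$ consist of $q\ge1$ points from each core, with repetitions allowed. Let $J\in L^1(Q;\mathbb R^d)$ satisfy $s:=\int_Q|J|\le qh/8$. Then there are vectors $t_j$ with $|t_j|\le2s/q$ and $\sum_j|t_j|\le2s$ such that the distribution*
$$r(F)=\sum_j\big(F(z_j+t_j)-F(z_j)\big)+\int_QJ\cdot\nabla F\,dx\tag{8}$$
*satisfies $\|k*r\|_2\le s\,\omega(h)$.*

Since $|t_j|\le h/4$, the displaced points stay in their closed subcubes.

*Proof of Theorem III.3.* The two consequences follow from (7) and Proposition III.1 when $n\ge1$, and are trivial when $n<1$. Theorem III.2 implies (7) if $n\ge\varepsilon^{-1/3}$, or if $n$ is below any fixed constant. We therefore assume
$$n_0\le n\le\varepsilon^{-1/3},$$
with $n_0$ a sufficiently large constant. Write $D=D(\mu_N)$ and $\beta=\beta(\delta)$.

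**Step 1: Rescaling.** Put $R'=R/\delta$, $v=|R'|=N/n$, $z_i=y_i/\delta$, and
$$X=\sum_i\delta_{z_i},\qquad\psi=\frac1nK*X,\qquad\nu=\frac Xn-\mathbf 1_{R'},\qquad w=k*\nu .$$
Then $\psi(z)=c\,\varphi(\delta z)$. Proposition III.1(ii) becomes
$$\|w\|_2^2\le Cv(\beta+D).\tag{9}$$

Averaging (5) over $y$ and using (3) gives $\psi(z_i)\le1+c\gamma\le C$. Since $K\ge0$ everywhere and $K\ge K(0)/2$ near the origin, every unit cube contains at most $Cn$ particles. In particular $|\nabla^2\psi|\le C$.

After multiplication by $\varepsilon N^2\delta^d$, the objective is $\|k*X\|_2^2+\varepsilon cn\sum_iV(y_i)$. Suppose $X'$ is obtained by relocating at most $\kappa$ particles within $R'$. Each new position is reachable with energy at most $M$, so minimality gives
$$-(X'-X)(\psi)\le\frac1{2n}\|k*(X'-X)\|_2^2+C\varepsilon\kappa.\tag{10}$$
Move one particle a distance $\varepsilon^{1/2}$ in the direction of $-\nabla\psi$. Then (10) shows that
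$$|\nabla\psi(z_i)|\le C\varepsilon^{1/2}\qquad\text{whenever }B(z_i,1)\subset R'.\tag{11}$$

**Step 2: Most cells are finely filled.** Take $\theta=1/(20p)$. Let $h_1<1$ be the largest dyadic number with $\log^2(1/h_1)\ge p\log n$. For $n_0$ large,
$$h_1<h_0,\qquad\log^2(1/h_1)\le2p\log n,\qquad h_1^{-2d-2}\le n^{1/2},\qquad\omega(h_1)^2\le n^{-p}.\tag{12}$$

A *cell* is a half-open unit cube of the integer grid whose closed $2$-neighborhood lies in $R'$. There are at most $v$ cells. For dyadic $h\in[h_1,h_0]$, put $q_h=\lceil nh^d/(4\|g\|_\infty)\rceil$. By (12), for $n_0$ large,
$$q_hh\ge n^{3/4}/C,\qquad q_h\le nh^d/(2\|g\|_\infty).\tag{13}$$
Call a cell *$h$-filled* if each of its cores at scale $h$ contains more than $q_h$ particles.

Suppose a cell is not $h$-filled, and take a core with at most $q_h$ particles. On the concentric cube of side $h/4$ we have $g_h*X/n\le1/2$ and $g_h*\mathbf 1_{R'}=1$, so $|g_h*\nu|\ge1/2$. Lemma III.4(a) gives
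$$\#\{\text{cells that are not }h\text{-filled}\}\le Ch^{-d}e^{2(1+\theta)\ell^2}\|w\|_2^2.\tag{14}$$

For a cell $Q$, let $h_Q$ be the smallest dyadic $h\in[h_1,h_0]$ for which $Q$ is $h$-filled, and set $\omega_Q=\omega(h_Q)$. If there is no such $h$, call $Q$ *unfilled* and set $\omega_Q=1$. A cell with $h_Q>h_1$ is not $(h_Q/2)$-filled, and an unfilled cell is not $h_0$-filled. Thus (12) and (14) give
$$\sum_Q\omega_Q^2\le vn^{-p}+C\|w\|_2^2\sum_{h_1\le h\le h_0}e^{4\theta\ell^2+C\ell}\le vn^{-p}+Cn^{1/2}\|w\|_2^2.$$
In the last step we bounded the dyadic sum by $Ce^{5\theta\log^2(1/h_1)}\le Cn^{1/2}$.

Let $w_Q$ be the $L^2$ norm of $w$ on the $1$-neighborhood of $Q$, and put $e_Q=\omega_Q^2+n^{1/2}w_Q^2$. By (9),
$$\frac1v\sum_Qe_Q\le n^{-p}+Cn^{1/2}(\beta+D).\tag{15}$$

We also need a Hessian bound on a filled cell $Q$. Put $h=h_Q$. On $Q$ we have $\psi-1=k*w$, and only the values of $w$ on the $1$-neighborhood of $Q$ contribute. Every subcube contains a particle, so (11) gives
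$$\|\nabla\psi\|_Q\le C\varepsilon^{1/2}+\sqrt d\,h\|\nabla^2\psi\|_Q.$$
Combining this with Lemma III.4(b),
$$\|\nabla^2\psi\|_Q\le Ch^{-1}\big(\varepsilon^{1/2}+\omega_Qw_Q\big).\tag{16}$$

**Step 3: Spreading a unit mass.** Let $L=\min\{n^p,\varepsilon^{-1/(3d)}\}\ge1$. For $z\in R'$, put
$$L_z=\min\{L,\ \operatorname{dist}(z,\partial R')-\sqrt d-2\}.$$
If $L_z\ge1$, let $b_z$ be the uniform probability measure on $B(z,L_z)$, and let
$$J_z(x)=\frac{z-x}{d\,|B(0,1)|}\big(|x-z|^{-d}-L_z^{-d}\big)_+ .$$
Otherwise let $b_z=\delta_z$ and $J_z=0$. In both cases $\operatorname{div}J_z=b_z-\delta_z$, and we have
$$(\delta_z-b_z)(F)=\int J_z\cdot\nabla F\,dx,\qquad\|k*b_z\|_2^2\le C\min\{L,1+\operatorname{dist}(z,\partial R')\}^{-d}.\tag{17}$$
The choice of $L_z$ ensures that $J_z$ vanishes outside the union of the cells. The numbers $s_Q(z)=\int_Q|J_z|$ satisfy
$$s_Q(z)\le C\big(1+\operatorname{dist}(z,Q)\big)^{1-d}\,\mathbf 1_{\{\operatorname{dist}(z,Q)\le L\}},\qquad\sum_Qs_Q(z)\le CL.\tag{18}$$

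**Step 4: The competitor.** Fix an index $i$ and a point $z\in R'$. Put $J=J_z-J_{z_i}$, so that
$$s_Q:=\int_Q|J|\le s_Q(z)+s_Q(z_i)\le C.$$
Move particle $i$ to $z$. In each filled cell with $s_Q>0$, put $h=h_Q$, choose $q_h$ particles other than particle $i$ from each core, and displace them according to Lemma III.5. The lemma applies by (13), and the particles remain in $R'$. Call the resulting measure $X'$. At most $CnL^d$ particles have moved.

Define $r_Q$ by (8), with no displacements in the remaining cells. In an unfilled cell, $\|k*r_Q\|_2\le s_Q\|\nabla k\|_2$. Hence $\|k*r_Q\|_2\le Cs_Q\omega_Q$ in every cell. By (17),
$$X'-X=b_z-b_{z_i}+\sum_Qr_Q.$$
The supports of the functions $k*r_Q$ have bounded overlap, so
$$\|k*(X'-X)\|_2^2\le C\Big(\|k*b_z\|_2^2+\|k*b_{z_i}\|_2^2+\sum_Qs_Q^2\omega_Q^2\Big).\tag{19}$$

Next we estimate the effect on $X(\psi)$ of the displacements in one filled cell. Taylor's formula, (11) and (16) give
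$$\sum_j\big(\psi(z_j+t_j)-\psi(z_j)\big)\le C\varepsilon^{1/2}s_Q+\frac{Cs_Q^2}{q_hh}\big(\varepsilon^{1/2}+\omega_Qw_Q\big)\le C\varepsilon^{1/2}s_Q+\frac Cns_Q^2e_Q.\tag{20}$$
For the last inequality we used $s_Q\le q_hh$, $q_h\ge nh^d/C$, and $h^{-d-1}\omega_Qw_Q\le e_Q$, which follows from (12).

Insert (19) and (20) into (10). With $H(z)=\|k*b_z\|_2^2+\sum_Qs_Q(z)^2e_Q$, we obtain
$$\psi(z_i)-\psi(z)\le C\big(\varepsilon nL^d+\varepsilon^{1/2}L\big)+\frac Cn\big(H(z_i)+H(z)\big).\tag{21}$$
Since $n\le\varepsilon^{-1/3}$, $L^d\le\varepsilon^{-1/3}$ and $d\ge2$, the first term on the right is at most $C\varepsilon^{1/3}$.

**Step 5: Averaging.** Let $\pi$ be either $X/N$ or $\mathbf 1_{R'}/v$. Both give mass at most $C/v$ to each unit cube. Since $2d-2\ge d$, (18) implies
$$\int s_Q(z)^2\,d\pi(z)\le Cv^{-1}\log(2L).$$
The $1$-neighborhood of $\partial R'$ has volume $v\beta/c$. A maximal $1$-separated subset of $\partial R'$ therefore has at most $Cv\beta$ points. It follows that
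$$\pi\{\operatorname{dist}(\cdot,\partial R')\le t\}\le Ct^d\beta\qquad(t\ge1).$$
Summing (17) over dyadic distances up to $2L$ gives $\int\|k*b_z\|_2^2\,d\pi\le CL^{-d}+C\beta\log(2L)$. Together with (15) and $\log(2L)\le C\log n$, these estimates yield
$$\int H\,d\pi\le CL^{-d}+C(\log n)\big(n^{-p}+n^{1/2}(\beta+D)\big).$$

Now take positive parts in (21), and average over $i$ and over $z\in R'$. The left side becomes $cD$. As $L^{-d}\le n^{-p}+\varepsilon^{1/3}$, we get
$$D\le C\big(\varepsilon^{1/3}+n^{-p}\big)+Cn^{-1/2}(\log n)(\beta+D).$$
For $n_0$ large, the multiple of $D$ on the right is absorbed into the left side. This proves (7). ∎

Because the defect also controls the lower bound in Proposition III.1, we can identify the order of the error.

**Corollary III.6** (Exact rate). *Let $d\ge2$, let Assumption 3 hold, and suppose that $\beta(\delta)=O(\delta)$. Fix $0<a<1/d$, and take $\delta=N^{-a}$ and $\varepsilon=o(\delta^3)$. There is $C_a$ such that, for all large $N$, every global minimizer of (1) satisfies*
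$$C_a^{-1}N^{-a}\le W_1(\mu_N,m_R)\le C_aN^{-a}.$$
*On the other hand, every probability measure $\mu$ supported on $N$ points has $W_1(\mu,m_R)\ge N^{-1/d}/C$.*

*Proof.* Here $n=N^{1-ad}/c$. Choose $p\ge1$ with $p(1-ad)>a$. Then (7) gives $D(\mu_N)=o(\delta)$. Since $|\partial R|=0$ and $c>0$, the interior of $R$ is nonempty. Parts (i) and (iii) of Proposition III.1 give the two bounds.

The last claim is the standard volume bound. If $N|B(0,s)|=c/2$, at least half of $m_R$ lies at distance at least $s$ from the support of $\mu$. ∎

The condition $\beta(\delta)=O(\delta)$ holds, for example, when $\partial R$ is covered by finitely many compact Lipschitz hypersurfaces. It allows cusps and several components.

For nonlinear systems we need a condition on the vector fields that controls $\beta$ and $\tau$. For unconstrained controls, regularity of the value function is known on an open dense subset of the interior of the attainable set [17]. The following result supplies the estimate in measure that we need.

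**Theorem III.7.** *Under Assumption 4 there is $\alpha\in(0,1]$ such that $\beta(\delta)+\tau(\delta)\le C\delta^\alpha$. Hence, for every mollifier and every $d\ge1$, each particlewise optimal configuration satisfies*
$$W_1(\mu_N,m_R)+|\mathcal G(\mathbb P_N)-\mathcal G^*|\le C\Big(\varepsilon+\delta^\alpha+\frac1{N\delta^d}\Big).$$

*Proof.* The first claim is proved in Appendix C. The second follows from it by Proposition III.1(i) and Theorem III.2. ∎

We can now replace the successive limits of [1] by a single limit.

**Corollary III.8** (Convergence of minimizers). *Consider particlewise optimal configurations along any sequence with $\varepsilon\to0$, $\delta\to0$ and $N\delta^d\to\infty$. Then $W_1(\mu_N,m_R)\to0$. Suppose in addition that Assumption 4 holds, or that $c_\delta-c+1/n=o(\varepsilon)$. Then $\mathcal G(\mathbb P_N)\to\mathcal G^*$, and every narrow cluster point of $(\mathbb P_N)$ solves (ROT). Each narrowly convergent subsequence also converges in the Wasserstein-2 distance defined by the norm of $\mathbb R^d\times L^2$.*

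*Proof.* The first claim is Theorem III.2(i). By Theorem III.7 or Theorem III.2(ii), $\limsup\mathcal G(\mathbb P_N)\le\mathcal G^*$. Every subsequence has a narrowly convergent further subsequence, and its limit $\mathbb P$ satisfies $E_\#\mathbb P=m_R$. Along it, lower semicontinuity gives $\mathcal G^*\le\mathcal G(\mathbb P)\le\liminf\mathcal G(\mathbb P_N)$. Thus $\mathbb P$ is optimal and the costs converge.

By Skorokhod's theorem, realize such a subsequence by random pairs $(x_0^N,u^N)$ converging almost surely to $(x_0,u)$ in $\Omega\times\mathcal U$. Bounded convergence gives $\mathbb E|x_0^N-x_0|^2\to0$ and $\mathbb E\langle u^N,u\rangle\to\mathbb E\|u\|_2^2$. Since the costs converge, $\mathbb E\|u^N-u\|_2^2\to0$. ∎

## IV. Examples

We check the hypotheses for linear systems and for the two main examples of [1].

### A. Linear Systems

Let $\dot x=Ax+Bu$, with $\Omega$ convex and $|R|>0$. The endpoint map is affine, so $R$ and all sets $\{V\le l\}$ are compact and convex. The $2\delta$-neighborhood of the boundary of any convex subset of $R$ has volume at most $C\delta$. Therefore $\beta(\delta)\le C\delta$, and integration over $l\in[0,M]$ gives $\tau(\delta)\le C\delta$.

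For $d\ge2$, with the mollifier and parameters of Corollary III.6, global minimizers thus have sampling error of exact order $N^{-a}$. By Theorem III.3, their cost error is $O(N^{-a})$.

### B. Van der Pol Oscillator

Consider $\dot x=y$, $\dot y=\mu_0(1-x^2)y-x+u$, with $\mu_0\ge0$ and $u$ in a nondegenerate compact interval. The quantity $x^2+y^2$ grows at most exponentially. We can therefore cut off the drift outside a large ball to meet Assumption 1 without changing any trajectory from $\Omega$. The fields $f_1=(0,1)$ and $[f_0,f_1]=-(1,\mu_0(1-x^2))$ are everywhere independent, so Assumption 4 holds.

### C. Three-arm Planar Robot

The model in [1] has the form $\dot q=v$, $\mathsf M\dot v=-bv-G(q)+u$. Here $\mathsf M$ is constant and invertible, $G$ is smooth and bounded, and $U$ is a cube. The fields $f_i=(0,\mathsf M^{-1}e_i)$ span the velocity directions, and $[f_0,f_i]$ has position component $-\mathsf M^{-1}e_i$. Assumption 4 holds again.

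Theorem III.7 and Corollary III.8 therefore apply to both nonlinear systems, for every nonempty compact $\Omega$ and every $T>0$.

## V. Conclusion

We have turned the convergence theorem of [1] into error bounds at finite parameter values. For $d\ge2$, a mollifier satisfying Assumption 3 and a boundary with $\beta(\delta)=O(\delta)$, global minimizers attain every exponent below the optimal value $1/d$, and we identified the exact order of their error.

The endpoint $a=1/d$, the case $d=1$ and other mollifiers are not covered by that result. We do not claim that the power $\varepsilon^{1/3}$ or the exponent $\alpha$ is sharp. The guarantees concern global or particlewise minimizers, and we do not prove that gradient descent finds them.

## Appendix

### A. A Mollifier Satisfying Assumption 3

We start with the classical infinite convolution of interval indicators. Let $U_1,U_2,\dots$ be independent and uniform on $[-1,1]$. Let $g$ be the law of a random vector whose coordinates are independent copies of $a_0\sum_jj^{-2}U_j$, where $a_0=1/(16\sqrt d)$. It is even and supported in $B(0,1/8)$.

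The characteristic function of one coordinate is $\prod_j\sin(a_0t/j^2)/(a_0t/j^2)$. Each factor with $j^2\le a_0|t|/2$ has modulus at most $1/2$. Hence $|\hat g(\xi)|\le Ce^{-|\xi|^{1/2}/C}$, and $g$ is a smooth density. Also $\hat g\ge1/2$ on the unit ball.

With $a_1^{-1}=\sum_{j\ge0}e^{-j^2}$, define
$$k=a_1\sum_{j\ge0}e^{-j^2}(g*g)_{e^{-j}},\qquad\text{so that}\qquad\hat k(\xi)=a_1\sum_{j\ge0}e^{-j^2}\hat g(e^{-j}\xi)^2.$$
The first series converges uniformly with all derivatives, so $k$ is a mollifier. The term $j=\lceil\log_+|\xi|\rceil$ gives
$$\hat k(\xi)\ge\tfrac14a_1e^{-(1+\log_+|\xi|)^2}.$$
For $\eta\in(0,1)$ and $|\xi|\ge1$, splitting the sum at $j=(1-\eta)\log|\xi|$ gives
$$\hat k(\xi)\le Ce^{-|\xi|^{\eta/2}/C}+Ce^{-(1-\eta)^2\log^2|\xi|}.$$
Since $\eta$ is arbitrary, Assumption 3 holds.

### B. Proofs of the Two Lemmas

*Proof of Lemma III.4.* Fix $\eta>0$ so small that $(1+\eta)^3<1+\theta$ and $(1-\eta)^{-1}<1+\theta$. Assumption 3 gives
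$$C^{-1}e^{-(1+\eta)\log_+^2|\xi|}\le\hat k(\xi)\le Ce^{-(1-\eta)\log_+^2|\xi|}.$$

**(a)** If $|\xi|\le h^{-1-\eta}$, then $|\hat g(h\xi)|/\hat k(\xi)\le Ce^{(1+\eta)^3\ell^2}$. Otherwise $h|\xi|\ge|\xi|^{\eta/(1+\eta)}$, and the decay of $\hat g$ bounds this ratio by a constant. For small $h$ the ratio is therefore at most $e^{(1+\theta)\ell^2}$ everywhere. Apply Plancherel's theorem.

**(b)** Put $j=\lceil2\ell\rceil$ and $\lambda=6d^{3/2}j^2h$. For small $h$ we have $j\ge2$ and $\lambda\le1$. Every partial derivative of $F$ of order $j+1$ is bounded by $M_j\|\zeta\|_2$, where $M_j=\||\xi|^{j+1}\hat k\|_2$.

Given $x\in\overline Q$ and a coordinate direction, choose a segment in $\overline Q$ of length $\lambda$ in that direction which contains $x$. On this segment, let $P$ be the Taylor polynomial of degree $j-1$ at $x$ of a first partial derivative of $F$. Then
$$\max|P|\le\|\nabla F\|_Q+\lambda^jM_j\|\zeta\|_2.$$
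Markov's inequality states that $\max|P'|\le(2j^2/\lambda)\max|P|$. This bounds each entry of $\nabla^2F(x)$. The operator norm is at most $d$ times the largest entry, so
$$3\sqrt d\,h\|\nabla^2F\|_Q\le\|\nabla F\|_Q+\lambda^jM_j\|\zeta\|_2.$$

In polar coordinates with $|\xi|=e^t$,
$$M_j^2\le C+C\int_0^\infty e^{(2j+2+d)t-2(1-\eta)t^2}dt\le C\exp\frac{(2j+2+d)^2}{8(1-\eta)}.$$
Hence $\log(\lambda^jM_j)\le-2\ell^2+\ell^2/(1-\eta)+O(\ell\log\ell)$. This is at most $-(1-\theta)\ell^2$ for small $h$. ∎

*Proof of Lemma III.5.* Choose $(t_j)$ to minimize $\|k*r\|_2^2$ over the compact convex set
$$\mathcal T=\Big\{(t_j):|t_j|\le2s/q,\ \sum_j|t_j|\le2s\Big\}.$$
At the minimizer, put $F=k*(k*r)$, $A_1=\|\nabla F\|_Q$ and $A_2=\|\nabla^2F\|_Q$. Since $k$ is even, $\|k*r\|_2^2=r(F)$, and the gradient of the objective with respect to $t_j$ is $2\nabla F(z_j+t_j)$. Thus
$$\sum_j\nabla F(z_j+t_j)\cdot t_j\le\sum_j\nabla F(z_j+t_j)\cdot t_j'\qquad\text{for all }(t_j')\in\mathcal T.$$

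Choose $x\in\overline Q$ and a unit vector $e$ with $\nabla F(x)\cdot e=-A_1$. Take $t_j'=(2s/q)e$ for the $q$ points of one closed subcube containing $x$, and $t_j'=0$ for all other points. The displaced points of that subcube are within $\sqrt d\,h$ of $x$, so the right side is at most $2s(-A_1+\sqrt d\,hA_2)$.

Now expand $F(z_j)$ about $z_j+t_j$ in (8), and use $\sum_j|t_j|^2\le sh/2$. This gives
$$\|k*r\|_2^2\le2s(-A_1+\sqrt d\,hA_2)+\tfrac14shA_2+sA_1\le s\big(3\sqrt d\,hA_2-A_1\big).$$
By Lemma III.4(b), the last expression is at most $s\,\omega(h)\|k*r\|_2$. ∎

### C. Proof of the Bound on $\beta$ and $\tau$

We show that the places where $V$ jumps form a porous set for a metric adapted to the system. The passage from porosity to volume decay is classical in Euclidean space [21].

**The metric.** Put $Z_0=\partial_t+f_0$ and $Z_i=f_i$ for $i\ge1$. By Assumption 4 and compactness, there are an open set $O\supset R$ and an integer $r$ such that the brackets $Z_I$ of length $|I|\le r$ span $\mathbb R^{d+1}$ on $\mathbb R\times O$. Let $\varrho(z,z')$ be the infimum of those $s$ for which a path in $\mathbb R\times O$ joins $z$ to $z'$ in unit time with velocity $\sum_Ia_I(\cdot)s^{|I|}Z_I$, where $\sum_Ia_I^2\le1$. Write $\mathcal B(z,s)$ for the open balls of this metric.

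Fix a compact neighborhood $\mathcal K\subset\mathbb R\times O$ of $\{T\}\times R$. Since the $Z_I$ span,
$$|z-z'|/C\le\varrho(z,z')\le C|z-z'|^{1/r}\tag{22}$$
for $z\in\mathcal K$ and $z'$ close to $z$. We use the following theorem of Nagel, Stein and Wainger [18], in the form of [19, Thm. 7.1 and Sec. 7.1.1]. There is $s_0>0$ such that, uniformly for $z\in\mathcal K$ and $s\le s_0$:

- The doubling inequality $|\mathcal B(z,2s)|\le C|\mathcal B(z,s)|$ holds.
- There is a smooth chart $\Phi_{z,s}$ on the Euclidean unit ball with $\Phi_{z,s}(0)=z$. In this chart the fields $s^{|I|}Z_I$ are bounded in every $C^j$ norm, and the largest absolute determinant of $d+1$ of them is bounded below.

Let $\varrho_T(x,y)=\varrho((T,x),(T,y))$, with open balls $B_T(x,s)$. For $x\in R$ and small $s$, consider the map $(t,x')\mapsto e^{tZ_0}(T,x')$, whose Jacobian is close to one. It sends $(-s,s)\times B_T(x,s)$ into $\mathcal B((T,x),2s)$. Only $Z_0$ has a time component, so the image of $(-s,s)\times B_T(x,2s)$ contains $\mathcal B((T,x),s)$. Hence
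$$|B_T(x,2s)|\le Cs^{-1}|\mathcal B((T,x),4s)|\le Cs^{-1}|\mathcal B((T,x),s/2)|\le C|B_T(x,s)|.\tag{23}$$

**Step 1: Short trajectories reach a ball.** We claim that there are $a',s_1>0$ with the following property. For $z\in\mathcal K$ and $s\le s_1$, some admissible trajectory of duration $s$ leads from $z$ to a point $z'$ such that every point of $\mathcal B(z',a's)$ is reachable from $z$ in space-time.

Let $Y_v$, for $v\in U$, denote the field $s(Z_0+\sum_iv_iZ_i)$ in the chart $\Phi_{z,s}$. Choose $b\in(0,1)$ with $4b|Y_v|\le1$ for all charts and all $v$, and put $s_1=bs_0$. Trajectories of these fields that start at $0$ stay in the closed ball of radius $1/2$ up to time $2b$.

If the claim is false, there are pairs $(z_j,\sigma_j)$ with $\sigma_j\le s_1$ for which it fails with $a'=1/j$. Use the charts $\Phi_{z_j,\sigma_j/b}$. Along a subsequence, the rescaled fields converge locally with all derivatives. The limit family $\{Y_v:v\in U\}$ is bracket generating, by the determinant bound and because $U$ has interior.

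Krener's theorem [20] provides $v_1,\dots,v_{d+1}\in U$ and a vector $t^*$ of positive times with sum less than $b$ at which
$$t\mapsto e^{t_{d+1}Y_{v_{d+1}}}\circ\dots\circ e^{t_1Y_{v_1}}(0)$$
has invertible differential. Increase the last time until the sum equals $b$. This composes the map with a local diffeomorphism, so the differential remains invertible.

The corresponding maps in the $j$th chart converge to this map in $C^1$ near $t^*$. By the inverse function theorem, for large $j$ their images contain Euclidean balls of a fixed radius around their values at $t^*$. These values represent points $z_j'$ reached in time exactly $\sigma_j$. The rescaled fields are uniformly bounded, so these Euclidean balls contain $\mathcal B(z_j',\sigma_j/C)$. This contradiction proves the claim.

Extend $V$ by $+\infty$ outside $R$. Given $y\in R$, follow a minimum-energy trajectory to $y$ until time $T-s/C$, and apply the claim there. The new final segment costs at most $Ms/(CT)$. Taking $C$ large, we obtain $a\in(0,1)$ and $s_2>0$ such that, for all $y\in R$ and $s\le s_2$, there is $y'\in R$ with
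$$\varrho_T(y,y')\le s,\qquad V\le V(y)+s\quad\text{on }B_T(y',as).\tag{24}$$
We decrease $s_2$ so that (23) holds for radii up to $7s_2$.

**Step 2: Porosity.** For $l\ge0$ and $0<\rho\le\sigma\le s_2$, let
$$S=\{y\in R:\ V(y)\le l,\ \text{and }V(x)>l+\sigma\text{ for some }x\text{ with }\varrho_T(x,y)\le\rho\}.$$
Write $S_s$ for its open $s$-neighborhood in the metric $\varrho_T$.

Let $y\in S$ and $2\rho/a\le s\le\sigma$, and take $y'$ from (24). Then $V\le l+\sigma$ on $B_T(y',as)$. Since $\rho\le as/2$, the ball $B_T(y',as/2)$ does not meet $S$.

Choose a maximal $4s$-separated family $(y_j)$ in $S$, with associated points $y_j'$. The balls $B_T(y_j',as/4)$ are disjoint and lie in $S_{2s}\setminus S_{as/4}$. The balls $B_T(y_j',7s)$ cover $S_{2s}$. By (23),
$$|S_{as/4}|\le(1-1/C)\,|S_{2s}|.$$
Iterate with $s=\sigma(a/8)^i$, $i=0,1,\dots$, for as long as $s\ge8\rho/a$. This gives $\vartheta>0$, independent of $l,\rho,\sigma$, such that
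$$|S_{2\rho}|\le C(\rho/\sigma)^\vartheta.\tag{25}$$
If $\sigma<8\rho/a$, no iteration is needed, since $|S_{2\rho}|\le C$.

**Step 3: Summing over levels.** It suffices to treat small $\delta$. By (22), we can take $\rho=C\delta^{1/r}$ so that $\varrho_T(x,y)\le\rho$ whenever $|x-y|\le2\delta$ and at least one of $x,y$ lies in $R$. Put $\sigma=\rho^{\vartheta/(2+\vartheta)}$. Let $\Sigma$ be the union of the sets $S_{2\rho}$ over the levels $l=0,\sigma,2\sigma,\dots$ up to $M+\sigma$. By (25),
$$|\Sigma|\le C\sigma^{-1}(\rho/\sigma)^\vartheta=C\sigma.$$

Suppose that $|x-y|\le2\delta$, that at least one of the two points lies in $R$, and that their values of $V$ differ by more than $2\sigma$, possibly infinitely. Let $l$ be the least multiple of $\sigma$ that is at least the smaller value. The point with the smaller value belongs to the corresponding set $S$, so both points belong to $\Sigma$.

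Every point within distance $\delta$ of $\partial R$ belongs to such a pair, with one member in $R$ and one outside. Hence $\beta(\delta)\le|\Sigma|$. For $y\in R\setminus\Sigma$, the supremum in the definition of $\tau$ is at most $2\sigma$. Hence $\tau(\delta)\le2\sigma+M|\Sigma|/c$. We conclude that
$$\beta(\delta)+\tau(\delta)\le C\delta^\alpha,\qquad\alpha=\frac{\vartheta}{r(2+\vartheta)}.\qquad\blacksquare$$
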